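# Escape of All Spurious Critical Points by Constant-Step Riemannian Gradient Descent on the Positive Semi-definite Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Li and Zhang conjectured that Riemannian gradient descent for the least squares loss almost surely avoids the rank-deficient spurious critical points. We prove this on the manifold of real positive semi-definite matrices of rank $r$, for spurious points of every rank and every constant step size in $(0,1)$. Almost every orbit converges linearly to the ground truth. We then prove a non-asymptotic version that needs no random model for the data. It applies to any smooth loss whose gradient is Lipschitz along the manifold and agrees with the least squares gradient up to an inverse polylogarithmic relative error. The start may be a polynomially small random perturbation of any point whose distance to the ground truth is at most a constant times its distance to the boundary. With an inverse polylogarithmic step size and with high probability, all the spurious critical points together cost only a polylogarithmic factor in the error, down to any inverse polynomial accuracy. This holds uniformly in the rank and in the spectrum of the ground truth.

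**AMS subject classifications.** 65K10, 90C26, 65F55, 37C40

## 1 Introduction

Let $\mathcal M_r$ be the manifold of real symmetric positive semi-definite (SPSD) $n\times n$ matrices of rank $r$, where $1\le r<n$. Riemannian gradient descent for a loss $f$ is the iteration
$$Z_{k+1}=\Phi(Z_k),\qquad \Phi(Z)=R\big(Z-\alpha P_{T_Z}\nabla f(Z)\big).\tag{1.1}$$
Here $P_{T_Z}$ is the projection onto the tangent space and $R$ is the nearest point map onto $\overline{\mathcal M_r}$. The manifold is incomplete. Even for $f(Z)=\frac12\|Z-X\|_F^2$, the iterates can converge to a boundary point that contains only some of the eigencomponents of the ground truth $X$. Such limits are called *spurious critical points*.

Hou, Li and Zhang [1] conjectured that these points attract a set of measure zero. They treated the points of rank $r-1$ when $X$ has distinct eigenvalues, for the gradient flow and for the step size $\alpha\sigma_r(Z_k)$, which vanishes at the boundary. Their stated goal was to justify the global use of (1.1). This leaves two questions.

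The first is whether the conjecture holds for a constant step size and for all ranks. Theorem 3.1 shows that on $\mathcal M_r$ it does, for every $\alpha\in(0,1)$ and every SPSD $X$ of rank at most $r$.

The second is whether the escape is fast and survives a change of the loss. A null set statement gives no such information. Theorem 4.1 treats every smooth loss with a gradient that is Lipschitz along $\mathcal M_r$ and within relative error $1/\operatorname{polylog} n$ of $Z-X$. For $\alpha\le 1/\operatorname{polylog} n$, it shows that with high probability
$$\|Z_k-X\|\le \operatorname{polylog}(n)\,(1-\alpha)^k\sigma_r(Z_0)$$
down to any inverse polynomial accuracy. The start must satisfy $\|Z_0-X\|\lesssim\sigma_r(Z_0)$ and $\|X\|\le \operatorname{poly}(n)\,\sigma_r(Z_0)$, and it must carry a polynomially small random perturbation. Subject to these conditions, an adversary may choose the loss, the ground truth and the start.

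**Example 1.1.** Let $\bar Z=\operatorname{diag}(2I_r,0)$, and let $X\in\mathcal M_r$ satisfy $\|X\|\le1$ and $X\bar Z=0$. The least squares orbit of $\bar Z$ is $(1-\alpha)^k\bar Z$. Its limit misses all $r$ components of $X$. Now perturb a factor of $\bar Z$ by Gaussian entries of size $n^{-100}$. By Theorem 3.1, the orbit converges to $X$ almost surely. By Theorem 4.1, with a suitable step size and with high probability, it reaches accuracy $n^{-10}$ in $\operatorname{polylog} n$ steps. The latter remains true if $X$ is observed only through a fixed operator with restricted isometry constant $r^{-1/2}/\operatorname{polylog} n$.

In [1] the singularity at the boundary is removed by rescaling time. We use the singularity instead. On $\mathcal M_r$ the unbounded part of the Hessian has one sign, so it only pushes orbits apart. Near a spurious point it expands volume without bound, which gives Theorem 3.1. It also cannot concentrate the law of the iterate. A small initial perturbation therefore remains available at every later encounter with the boundary, which gives Theorem 4.1.

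### 1.1 Related work

**Incompleteness and apocalypses.** Vandereycken [3] keeps the iterates away from the boundary with a penalty. Levin, Kileel and Boumal [4] study nonstationary rank-deficient limits under the name *apocalypse*. Modified algorithms that exclude them are given in [4, 5]. We leave (1.1) unchanged.

**Random initialization on the manifold.** The closest works are [1] and its predecessor [2]. The latter gives a global rate in general rank for the least squares loss, with $r$ and $\sigma_r(X)$ treated as constants. It assumes that the iteration follows the flow, that the eigenvalues of the iterates stay separated, and that certain overlap bounds hold along the orbit. We assume nothing about the orbit.

**Escape of strict saddles.** Gradient descent almost surely avoids strict saddles [6], but it may take exponential time to do so [7]. Jin et al. [8] obtain fast escape by perturbing the iterate whenever it stalls. Lemma 4.6 adapts their comparison of two nearby orbits. Here only the start is perturbed, in the spirit of smoothed analysis [9].

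**Low-rank recovery.** Guarantees for Riemannian gradient descent from incomplete data use spectral or multiscale initialization [10, 11]. For factored gradient descent, Stöger and Soltanolkotabi [12] prove convergence from a small Gaussian start under a restricted isometry constant of order $\kappa^{-4}r^{-1/2}$, where $\kappa$ is the condition number of $X$. The preconditioned method of [13] has a faster rate, but its isometry requirement is still polynomial in $\kappa$. Corollary 4.2 needs only $r^{-1/2}/\operatorname{polylog}(n\kappa)$, and its start need not be rotation invariant.

### 1.2 Organization of this paper

Section 2 contains preliminaries. Section 3 proves the almost sure result. Section 4, which is independent of Section 3, proves the non-asymptotic result. Section 5 discusses the limits of both. The classical facts that we use are listed in Appendix A.

## 2 Preliminaries

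**Notations.** The space of real symmetric matrices is $\mathbb S_n$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For $Z\in\mathcal M_r$, the positive eigenvalues are $\sigma_1\ge\dots\ge\sigma_r$, the pseudo-inverse is $Z^\dagger$, the projector onto the range is $P$, and $Q=I-P$. Primes, subscripts and the superscript $+$ mark the same objects at $Z'$, $Z_k$ and $Z^+=\Phi(Z)$. We put $\theta=1-\alpha$.

### 2.1 Manifold setting

We give $\mathcal M_r$ the Frobenius metric. Null sets, densities and the absolute Jacobian determinant $\operatorname{Jac}$ refer to its Riemannian volume, which is invariant under orthogonal conjugation. The manifold is connected, and $P_{T_Z}Y=Y-QYQ$.

Throughout, $X\succeq0$ and $\operatorname{rank}X\le r$. Define
$$N=QXQ\succeq0,\qquad \Lambda=QXZ^\dagger .$$
Then $P_{T_Z}(X-Z)=X-Z-N$. Thus $N$ is the part of the error that the Riemannian gradient does not see. The matrix $\Lambda$ is the angular velocity of the range of $Z$ in the dynamical low-rank equations [14].

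### 2.2 The sign of the singular term

**Lemma 2.1.** *Let $Z,Z'\in\mathcal M_r$ and $\xi=Z'-Z$. Then*
$$Q-Q'=Q\xi Z'^\dagger+Z^\dagger\xi Q',\tag{2.1}$$
$$0\le\langle N-N',\xi\rangle\le\max\big(\|N\|\|Z'^\dagger\|,\ \|N'\|\|Z^\dagger\|\big)\,\|\xi\|_F^2.\tag{2.2}$$

*Proof.* We have $Q-Q'=QP'-PQ'$, $QP'=Q\xi Z'^\dagger$ and $PQ'=-Z^\dagger\xi Q'$. This gives (2.1). Next,
$$\langle N-N',\xi\rangle=\operatorname{tr}NZ'+\operatorname{tr}N'Z=\|N^{1/2}\xi (Z'^\dagger)^{1/2}\|_F^2+\|(Z^\dagger)^{1/2}\xi N'^{1/2}\|_F^2 .$$
The two terms are at most $\|N\|\|Z'^\dagger\|\|Q\xi\|_F^2$ and $\|N'\|\|Z^\dagger\|\|P\xi\|_F^2$. ∎

## 3 Main result

**Theorem 3.1 (Asymptotic escape of all spurious critical points).** *Let $X\succeq0$ have rank at most $r$, let $f(Z)=\frac12\|Z-X\|_F^2$, and let $\alpha\in(0,1)$. Then $\Phi$ maps $\mathcal M_r$ into itself. For every $Z_0$ outside a null set,*
$$\sup_k\ (1-\alpha)^{-k}\|Z_k-X\|<\infty .$$

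We will show that $\operatorname{Jac}\Phi(Z_k)\to\infty$ along every orbit that does not converge to $X$. We may assume $X\neq0$. In this section,
$$V=X-Z-N,\qquad W=Z+\alpha V=\theta Z+\alpha(X-N),$$
and $\gamma_1\ge\dots\ge\gamma_{n-r}$ are the eigenvalues of $N$ on $\ker Z$.

### 3.1 One step of the iteration

**Lemma 3.2.** *The following hold on $\mathcal M_r$.*

1. *$W$ has $r$ positive eigenvalues $\lambda_i\ge\theta\sigma_i$ and $n-r$ eigenvalues $-\nu_j$, where $\nu_1\ge\dots\ge\nu_{n-r}\ge0$ and $\nu_j\le\alpha\gamma_j$. The map $\Phi:\mathcal M_r\to\mathcal M_r$ is analytic and semialgebraic.*
2. *The principal angles between the ranges of $Z$ and $Z^+$ are at most $\pi/4$.*
3. *$\|Z^+-Z\|_F\le\alpha\|V\|_F$. Along every orbit, $f$ is nonincreasing and $\sum_k\|V_k\|_F^2<\infty$.*

*Proof.* (1) Apply the min-max principle to $PWP\succeq\theta Z$, $QWQ=0$ and $W\succeq-\alpha N$. Hence $Z^+$ is the positive part of $W$. It is analytic in $Z$ because $W$ has a gap below its $r$-th eigenvalue, and its graph is semialgebraic.

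(2) This is the angle bound of Davis and Kahan [15] for off-diagonal perturbations. We have $(P-Q)W+W(P-Q)=2PWP\succeq0$. With $S=P^+(P-Q)P^+$, this gives $SZ^++Z^+S\succeq0$. Testing on eigenvectors of $S$ shows that $S\succeq0$, that is, $P^+PP^+\succeq\frac12P^+$.

(3) Put $D=Z^+-Z$. Since $Z^+$ is the projection of $W$ onto the convex SPSD cone, $\|D\|_F^2\le\alpha\langle V,D\rangle$. This gives the first claim. Since $\langle N,D\rangle=\langle N,Z^+\rangle\ge0$, we also have $\|D\|_F^2\le\alpha\langle X-Z,D\rangle$. Therefore
$$f(Z^+)\le f(Z)-\tfrac1{2\alpha}\|D\|_F^2 .$$
The matrix $W_-=Z^+-W$ is SPSD and supported on $\ker Z^+$. By (2),
$$\operatorname{tr}W_-\le2\operatorname{tr}(QW_-)=2\operatorname{tr}(QD).$$
Thus $\alpha V=D-W_-$ has norm at most $(1+2\sqrt n)\|D\|_F$, which is square summable. ∎

### 3.2 Decay of the angular velocity

The decay of $V_k$ does not by itself control $\Lambda_k$, because $Z_k^\dagger$ may blow up. The next lemma provides this control for any number of vanishing eigenvalues.

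**Lemma 3.3.** *Along every orbit, $\Lambda_k\to0$. If moreover $N_k\to0$, then $\|N_k\|=O(\theta^{2k})$.*

*Proof.* Constants may depend on the orbit, and $k$ is large. Let $\Pi$ be the projector onto $\ker X$, and let $d$ be the least positive eigenvalue of $X$. Put
$$a_k=\|Z_k\Pi\|_F,\quad b_k=\|N_k\Pi\|_F,\quad t_k=a_k+b_k,\quad e_k=\|V_k\|_F+\|V_{k+1}\|_F .$$
We omit the index $k$ when possible. The matrices $Z\Pi$ and $N\Pi$ have orthogonal ranges and sum to $-V\Pi$, so $t\le2e$. Since $Z^+\Pi=P^+(\theta Z\Pi-\alpha N\Pi)$,
$$a_{k+1}^2\le\theta^2a_k^2+\alpha^2b_k^2.\tag{3.1}$$

**Step 1: Split the space.** Let $\widetilde\Pi$ be the spectral projector of $Z+N=X-V$ for $[0,d/2)$. It has the same rank as $\Pi$, and it commutes with $P$. Also $\|(I-\widetilde\Pi)\Pi\|\le\frac2d\|(Z+N)\Pi\|$. Hence
$$\|\widetilde\Pi-\Pi\|\le Ct,\qquad \|W\widetilde\Pi\|\le Ct,\qquad\|\widetilde\Pi X\widetilde\Pi\|\le Ct^2.\tag{3.2}$$
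Write $P^{(0)}=P\widetilde\Pi$ and $P^{(1)}=P-P^{(0)}$, and similarly for $Q$.

We have $N\succeq\frac d2Q^{(1)}$, $N^+P^+=0$ and $\|N-N^+\|\le2e$. Moreover, $P^+$ commutes with $\widetilde\Pi^+$. These facts give
$$\|Q^{(1)}P^+\|\le Ce,\qquad\|P^{(1)}P^+P^{(0)}\|\le C(t+t^+).\tag{3.3}$$

**Step 2: Bound $b$.** Since $QW=\alpha QXP$ and $W$ commutes with $P^+$,
$$\alpha Q^{(1)}XP^{(0)}\,(P^{(0)}P^+P^{(0)})+\alpha Q^{(1)}XP^{(1)}\,(P^{(1)}P^+P^{(0)})=Q^{(1)}P^+WP^{(0)} .$$
The right side is $O(et)$ by (3.2) and (3.3). The second term on the left is $O(e(t+t^+))$, because $QXP=QVP$. Lemma 3.2(2) gives $P^{(0)}P^+P^{(0)}\succeq\frac12P^{(0)}$. Adding $Q^{(0)}XP^{(0)}=O(t^2)$, we obtain
$$\|QXP^{(0)}\|\le Ce(t+t^+).\tag{3.4}$$
Finally, $N\Pi=-QXP\Pi=-QXP^{(0)}+O(et)$. Thus
$$b_k\le Ce_k(t_k+t_{k+1}).\tag{3.5}$$

**Step 3: Conclude.** Suppose $b_k>a_k$ for some large $k$. Then $a_{k+1}\le b_k$ by (3.1), and (3.5) forces $b_{k+1}\ge2b_k>a_{k+1}$. By induction the sequence $b_k$ is unbounded, which is impossible.

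So $b_k\le a_k$ for all large $k$. Then $t_k+t_{k+1}\le4a_k$, and (3.1) and (3.5) give
$$a_{k+1}^2\le\theta^2(1+Ce_k^2)\,a_k^2 .$$
Since $\sum e_k^2<\infty$, we get $t_k=O(\theta^k)$. On the other hand, $\sigma_r(Z_k)\ge\theta^k\sigma_r(Z_0)$. By (3.4),
$$\|\Lambda\|\le\frac{\|QXP^{(0)}\|}{\sigma_r}+\frac2d\|QXP^{(1)}\|\le Ce\to0 .$$
If $N_k\to0$, then $Q^{(1)}=0$ eventually, and (3.2) gives $\|N_k\|\le Ct_k^2$. ∎

### 3.3 Expansion of volume

**Lemma 3.4.** *There is $c=c(n,r,\alpha)>0$ such that $\|\Lambda\|\le c$ implies*
$$\operatorname{Jac}\Phi(Z)\ge c\,\frac{\theta\sigma_r+\alpha\gamma_1}{\theta\sigma_r+\nu_1}.$$

*Proof.* By (2.1), the derivative of $W$ along $\xi\in T_Z$ is $\mathcal L\xi+\mathcal E\xi$, where
$$\mathcal L\xi=\theta\xi+\alpha(N\xi Z^\dagger+Z^\dagger\xi N),\qquad \mathcal E\xi=\alpha(\Lambda\xi Q+Q\xi\Lambda^\top).$$
The operator $\mathcal L$ is self-adjoint on $T_Z$. Its eigenvalues are $\theta$, with multiplicity $r(r+1)/2$, and the numbers $\theta+\alpha\gamma_j/\sigma_i$. By Lemma A.1,
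$$D\Phi=\mathcal D\circ P_{T_{Z^+}}(I+\mathcal E\mathcal L^{-1})\circ\mathcal L,\qquad \det\mathcal D=\prod_{i,j}(1+\nu_j/\lambda_i)^{-1}.$$

The projection $P_{T_{Z^+}}$ is injective on $T_Z$. Indeed, a vector $\xi\in T_Z$ in its kernel satisfies $\xi P^+=0$. Then $Q\xi PP^+=0$, so $Q\xi P=0$ by Lemma 3.2(2). Hence $P\xi PP^+=0$, and $\xi=0$.

The pairs of projectors with angles at most $\pi/4$ form a compact set, so this injectivity is uniform. Since $\|\mathcal E\mathcal L^{-1}\|\le2\|\Lambda\|/\theta$, the middle factor of $D\Phi$ has determinant bounded away from zero when $\Lambda$ is small.

The two outer factors contribute, for each pair $(i,j)$,
$$\frac{\theta+\alpha\gamma_j/\sigma_i}{1+\nu_j/\lambda_i}\ge\theta\,\frac{\theta\sigma_i+\alpha\gamma_j}{\theta\sigma_i+\nu_j}\ge\theta .$$
Use the first bound for $(i,j)=(r,1)$ and the second for the other pairs. ∎

### 3.4 Proof of the main result

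*Proof of Theorem 3.1.* Suppose first that $Z_k\to X$. Then $N_k\to0$. By Lemmas 3.2(1) and 3.3,
$$X-Z_{k+1}=\theta(X-Z_k)+O(\|N_k\|)=\theta(X-Z_k)+O(\theta^{2k}).$$
This gives the stated rate.

Suppose next that $Z_k\not\to X$. Since $f(Z_k)$ is nonincreasing and $V_k\to0$, the eigenvalue $\gamma_1$ stays bounded away from zero. The matrix $Z_k+N_k=X-V_k$ has at most $r$ eigenvalues above $\|V_k\|$, so $\sigma_r(Z_k)\to0$. Also $\nu_1\le\alpha\|V_k\|\to0$. Lemmas 3.3 and 3.4 give $\operatorname{Jac}\Phi(Z_k)\to\infty$.

Let $m$ be the bound from Lemma A.2. For an integer $l$, let $\mathcal B_l$ be the set of points whose entire orbit lies in $\{\|Z\|\le l,\ \operatorname{Jac}\Phi\ge2m\}$. This is a Borel set of finite volume, and $\Phi(\mathcal B_l)\subset\mathcal B_l$. Therefore
$$2m\operatorname{vol}\mathcal B_l\le\int_{\mathcal B_l}\operatorname{Jac}\Phi\le m\operatorname{vol}\mathcal B_l ,$$
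so $\mathcal B_l$ is null. Every orbit that does not converge to $X$ enters some $\mathcal B_l$.

It remains to check that preimages of null sets are null. For fixed $Z$, we have $\Lambda(tZ)\to0$ as $t\to\infty$. By Lemma 3.4, the analytic function $(\operatorname{Jac}\Phi)^2$ is therefore not identically zero. Its zero set is null, and $\Phi$ is a local diffeomorphism elsewhere. ∎

## 4 Main result for general losses

We normalize so that the start is at distance at least one from the boundary. Any other scale $\rho$ is covered by replacing $f$ with $\rho^{-2}f(\rho\,\cdot)$.

**Theorem 4.1 (Fast and stable escape).** *For every $\chi\ge2$ there is $C_0$ with the following property. Let $T\ge\log(2n)$, $L=C_0T$, $0<\alpha\le L^{-16}$ and $\zeta\ge0$. Let $X\succeq0$ have rank at most $r$ and $\|X\|\le e^T$. Let $f\in C^3(\mathbb S_n)$ satisfy, for all $Z,Z'\in\mathcal M_r$:*

- **(F1)** $\|\nabla f(Z)-(Z-X)\|\le L^{-9}\|Z-X\|+\zeta$;
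- **(F2)** $\|P_{T_{Z'}}(\nabla f(Z')-\nabla f(Z))\|_F\le\chi\|Z'-Z\|_F$;
- **(F3)** *the second and third derivatives of $f$ are bounded by $e^T$.*

*Let $Z_0=YY^\top$ with $Y=\bar Y+\eta G$. Here $\bar Y\in\mathbb R^{n\times r}$ is any fixed matrix with $\|\bar Y\|\le e^T$, $\eta\ge e^{-T}$, and $G$ has independent standard Gaussian entries.*

*Then, outside an event of probability at most $e^{-T}$, the conditions*
$$\sigma_r(Z_0)\ge1,\qquad\|Z_0-X\|\le\chi\tag{4.1}$$
*imply*
$$\sigma_r(Z_k)\ge\tfrac12(1-\alpha)^k,\qquad\|Z_k-X\|\le L^7(1-\alpha)^k\tag{4.2}$$
*for all $k\le T/\alpha$ such that $(1-\alpha)^k\ge L^2\zeta$.*

The loss need not be convex or quadratic. Neither the rank nor the small eigenvalues of $X$ enter the bounds. Unconstrained gradient descent on the least squares loss has the rate $(1-\alpha)^k$, so the manifold costs at most $7\alpha^{-1}\log L$ extra steps in total.

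**Corollary 4.2 (Arbitrary restricted isometries).** *Take the parameters, $X$ and $Z_0$ as in Theorem 4.1. Let $\mathcal A$ be any fixed linear map such that*
$$\big|\|\mathcal AH\|^2-\|H\|_F^2\big|\le\frac{L^{-9}}{\sqrt{2r}}\|H\|_F^2\quad\text{for all }H\in\mathbb S_n\text{ of rank at most }4r.$$
*Then the theorem applies to $f(Z)=\frac12\|\mathcal AZ-y\|^2$, with $\zeta=\|\mathcal A^*(y-\mathcal AX)\|$.*

*Suppose in addition that $y=\mathcal AX$, $\operatorname{rank}X=r$ and $T\ge C\log\big(2n/\min(1,\sigma_r(X))\big)$ for a suitable $C=C(\chi)$. Then, outside the same event, (4.1) implies*
$$\|Z_k-X\|_F\le\sqrt{2r}\,L^7(1-\alpha/2)^k\quad\text{for all }k\ge0 .$$

The proof has three parts. If (4.2) fails, the orbit must stall on a short time window (Lemma 4.5). A small random rotation of any point is unlikely to stall (Lemma 4.6). Such a rotation hardly changes the law of the iterate (Lemma 4.7).

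In Sections 4.1–4.4, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $\chi$. The constant $C_0$ is chosen last. Put
$$J=L^5,\quad\Gamma=L^6,\quad\mu=L^7,\quad\varepsilon=L^{-2},\quad s_k=\theta^k,\quad \ell=e^{-\sqrt{C_0}\,T}.$$
Then $\alpha\mu^2\le\varepsilon$. For each fixed $C$, the number $L^Ce^{CT}\ell$ is as small as we wish once $C_0$ is large.

Let $K$ be the last index covered by the theorem. All indices below are at most $K$, so $s_k\ge e^{-2T}$. Let $\mathcal R_k\subset\mathcal M_r$ be the compact set defined by (4.2), and let
$$\mathcal U_k=\{Z\in\mathcal M_r:\ \sigma_r(Z)>s_k/4,\ \|Z-X\|<2\mu s_k\}\supset\mathcal R_k .$$

### 4.1 One step of the iteration

**Lemma 4.3.** *The map $\Phi:\mathcal U_k\to\mathcal M_r$ is $C^2$, and*
$$\Phi(Z)=Z+\alpha(X-Z-N+F),\qquad\|F\|\le C\varepsilon s_k.\tag{4.3}$$
*For $Z,Z'\in\mathcal U_k$ and $\xi=Z'-Z$,*
$$\|F'-F\|_F\le C\|\xi\|_F,\qquad\|N'-N\|_F\le C\mu\|\xi\|_F,\tag{4.4}$$
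$$\|\Phi(Z')-\Phi(Z)\|_F\ge(1-C\alpha)\|\xi\|_F.\tag{4.5}$$
*The gradient of $\log\operatorname{Jac}\Phi$ has norm at most $\alpha L^Ce^{CT}$.*

*Proof.* Write $s=s_k$, $E=Z-X-\nabla f(Z)$, $V=-P_{T_Z}\nabla f(Z)$ and $W=Z+\alpha V$. By (F1), $\|E\|\le3\varepsilon s$ and $\|V\|\le C\mu s$.

Let $\mathsf R_Y=(z-Y)^{-1}$. The circle $|z|=s/8$ separates the top $r$ eigenvalues of $Z$ and of $W$ from the others, and both resolvents are $O(1/s)$ on it. Thus $\Phi(Z)=W-\frac1{2\pi i}\oint z\mathsf R_W\,dz$. Insert
$$\mathsf R_W=\mathsf R_Z+\alpha\mathsf R_ZV\mathsf R_Z+\alpha^2\mathsf R_ZV\mathsf R_WV\mathsf R_Z .$$
The first term contributes zero, and the second contributes $\alpha QVQ=0$. So (4.3) holds with
$$F=P_{T_Z}E-\frac{\alpha}{2\pi i}\oint z\,\mathsf R_ZV\mathsf R_WV\mathsf R_Z\,dz,\tag{4.6}$$
whose last term is $O(\alpha\mu^2s)$.

By (2.1), $\|(P_{T_{Z'}}-P_{T_Z})Y\|_F\le C\|Y\|\|\xi\|_F/s$. Together with (F2), this shows that $P_{T_Z}E$ is $C$-Lipschitz and that $V$ and $N$ are $C\mu$-Lipschitz. Hence $W$ is $C$-Lipschitz and the resolvents are $Cs^{-2}$-Lipschitz. Changing one factor at a time, we find that the last term of (4.6) is $C\alpha\mu^2$-Lipschitz. This proves (4.4).

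The lower bound in (2.2) now gives $\langle\Phi(Z')-\Phi(Z),\xi\rangle\ge(1-C\alpha)\|\xi\|_F^2$. This implies (4.5).

The formulas $Q=\frac1{2\pi i}\oint\mathsf R_Z\,dz$ and (4.6) extend $P_{T_Z}$ and $(\Phi-\mathrm{id})/\alpha$ to a neighborhood of $\mathcal U_k$ in $\mathbb S_n$. By (F3), their first two derivatives are at most $L^Ce^{CT}$. We have
$$(\operatorname{Jac}\Phi)^2=\det\big(I+P_{T_Z}(D\Phi^*D\Phi-I)P_{T_Z}\big).$$
This operator has derivative at most $\alpha L^Ce^{CT}$, and its inverse is bounded by (4.5). Since its dimension is at most $e^{2T}$, the last claim follows. ∎

### 4.2 Failure forces a stall

The strength of the singularity is measured by the two SPSD matrices
$$A_j=\frac{N_j}{\Gamma s_j},\qquad B_j=s_jZ_j^\dagger .$$
Let $(M_j,H_j)$ stand for either $(A_j,Q_j)$ or $(B_j,P_j)$. In both cases $M_j=H_jM_jH_j$.

**Lemma 4.4 (Dissipation).** *Let $Z_j\in\mathcal R_j$ and $\|A_j\|\le1$.*

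1. *For $v$ in the range of $H_j$,*
$$v^\top M_{j+1}v+\frac c{\alpha\Gamma}\|H_{j+1}v-v\|^2\le v^\top M_jv+C\alpha\|v\|^2.$$
2. *For such $v$, $\|H_{j+1}v\|\ge(1-C\alpha\varepsilon)\|v\|$. Each ordered eigenvalue of $M_{j+1}$ exceeds that of $M_j$ by at most $C\alpha$.*
3. *If $Z_j\preceq X+2\chi s_jI$ and $\|B_j\|\le1/(8\chi)$, then $\|A_{j+1}\|\le1$.*

*Proof.* Omit the index $j$ and put $D=Z^+-Z$. Then $\|D\|\le C\alpha\mu s$, $\|QDQ\|\le C\alpha\varepsilon s$ and $\|\Lambda\|\le C\mu$. Expand the contour formulas for $Q$ and for $Z^\dagger=-\frac1{2\pi i}\oint z^{-1}\mathsf R_Z\,dz$ to first order in $D$. Using (4.3) and $\alpha\mu^2\le\varepsilon$, we get
$$Q^+=Q-\alpha(\Lambda+\Lambda^\top)+O(\alpha\varepsilon),\tag{4.7}$$
$$P(Z^+)^\dagger P=(1+\alpha)Z^\dagger-\alpha Z^\dagger XZ^\dagger+O(\alpha\varepsilon/s).$$
Insert (4.7) into $N^+=Q^+(X-Z-D)Q^+$ and use $\varepsilon\mu/\Gamma=1/L$. This gives
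$$\theta\,QA^+Q=A-\frac{2\alpha}{\Gamma s}QXZ^\dagger XQ+O(\alpha/L),\qquad PB^+P\preceq B-\alpha\theta sZ^\dagger XZ^\dagger+C\alpha\varepsilon I.\tag{4.8}$$

For $v\in\ker Z$, we have $\|\Lambda^\top v\|^2\le\frac2s\,v^\top XZ^\dagger Xv$. For $v$ in the range of $Z$, we have $\|\Lambda v\|^2\le\Gamma s\,v^\top Z^\dagger XZ^\dagger v$, because $XQX\preceq\|N\|X$. These bounds, (4.7) and (4.8) prove (1).

By (4.7), $\|(I-H^+)v\|^2\le C\alpha^2\mu^2\|v\|^2$. This proves the first claim in (2). Thus $H^+$ maps the range of $H$ onto its own range with singular values at least $1-C\alpha\varepsilon$. The second claim follows from (1) and the min-max principle.

For (3), use blocks adapted to the range and kernel of $Z$. The hypotheses give $X_{11}\succeq\frac34Z_{11}$. Since $\operatorname{rank}X\le r$, we then have $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Hence $QXZ^\dagger XQ\succeq\frac34N$. By (4.8) and (2), $\|A^+\|\le1-\alpha/2+C\alpha/L\le1$. ∎

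We track the top of each spectrum with the potential used for matrix multiplicative weights [16]. Put
$$w=\lceil1/(\alpha J)\rceil,\qquad q=\sqrt{JT},\qquad\psi(M)=q^{-1}\log\operatorname{tr}e^{qM}.$$
For $k+w\le K$, the *stall set* $\mathcal S_k$ consists of the points $Z_k\in\mathcal M_r$ whose orbits satisfy
$$Z_j\in\mathcal R_j,\qquad\tfrac12\le\|A_j\|\le1,\qquad\|B_j\|\ge\tfrac1{16\chi}\qquad(k\le j\le k+w),$$
$$\psi(M_{k+w})\ge\psi(M_k)-C_1/J\qquad\text{for }M=A\text{ and }M=B.$$
The constant $C_1=C_1(\chi)$ is fixed in the next proof. Let $\mathcal F_k$ be the event that $Z_j\in\mathcal R_j$ for all $j\le k$ and $Z_k\in\mathcal S_k$.

**Lemma 4.5.** *Suppose that (4.1) holds and that $\mathcal F_k$ occurs for no multiple $k$ of $w$. Then $Z_k\in\mathcal R_k$ and $\|A_k\|\le1$ for all $k\le K$.*

*Proof.* The claim holds at $k=0$, with $\|A_0\|\le\chi/\Gamma$. Suppose it holds below $k$. By (4.3),
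$$\frac{X-Z_k}{s_k}=X-Z_0+\sum_{j<k}\frac{\alpha(N_j-F_j)}{s_{j+1}} .$$
The right side is at least $-2\chi I$. Its norm is at most $\chi+2T\Gamma+C\varepsilon T\le\mu$. The same bounds hold at earlier indices.

Compressing (4.3) to the range of $Z_j$ gives $\sigma_r(Z_{j+1})\ge\theta\sigma_r(Z_j)-C\alpha\varepsilon s_j$. Hence $\sigma_r(Z_k)\ge(1-C\varepsilon T)s_k$, and $Z_k\in\mathcal R_k$.

Suppose $\|A_k\|>1$. By Lemma 4.4(3), $\|B_{k-1}\|>1/(8\chi)$. By Lemma 4.4(2) and the bound on $A_0$, there is $c>0$ such that $\alpha k>c$ and
$$\|A_j\|\ge\tfrac12,\qquad\|B_j\|\ge\tfrac1{16\chi}\qquad\text{for }k-c/\alpha\le j<k .$$
This range contains at least $cJ/4$ consecutive windows $[iw,(i+1)w]$. The sum $\psi(A_j)+\psi(B_j)$ lies in $[0,4]$, so on one window it drops by at most $C/J$. By Lemma 4.4(2), each summand rises by at most $C/J$ on that window. Hence each drops by at most $C_1/J$, for a suitable $C_1$. So some $\mathcal F_{iw}$ occurs, a contradiction. ∎

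### 4.3 The stall set is thin

Let $\Omega$ be uniformly distributed in the Frobenius ball of radius $\ell$ in the space of skew-symmetric matrices.

**Lemma 4.6.** *For every $\bar Z\in\mathcal M_r$, $\ \operatorname{Prob}(e^\Omega\bar Ze^{-\Omega}\in\mathcal S_k)\le e^{-cL}$.*

*Proof.* We may assume that some rotated point lies in $\mathcal S_k$. Then $\sigma_r(\bar Z)\ge s_k/2$ and $\|\bar Z\|\le e^T+\mu$. Let $\bar A,\bar B$ be the matrices $A_k,B_k$ evaluated at $\bar Z$. By the choice of $\ell$, we have $\|M_k-\bar M\|\le1/J$ at every rotated point. In particular $c\le\|\bar M\|\le C$. Fix an orthonormal basis of common eigenvectors of $\bar Z$ and $\bar A$. Put $\omega=\sqrt{T/J}$, so that $L\sqrt\omega=C_0^{-1/4}$.

**Step 1: Find a persistent eigenvector in the fixed basis.** Consider a rotated point in $\mathcal S_k$. Put $\mathsf T=H_{k+w}\cdots H_k$ and $\widetilde M=\mathsf T^\top M_{k+w}\mathsf T$. Lemma 4.4 and the definition of $\mathcal S_k$ give
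$$D:=\bar M+\tfrac CJI-\widetilde M\succeq0,\qquad\|D\|\le C,\qquad\psi(\widetilde M)\ge\psi(\bar M)-C/J .$$
Let $\varrho=e^{q\bar M}/\operatorname{tr}e^{q\bar M}$. Since $e^{-qD}\preceq I-cD$, Lemma A.3 gives
$$e^{-Cq/J}\le\operatorname{tr}(\varrho\, e^{-qD})\le1-c\operatorname{tr}(\varrho D).$$
Thus $\operatorname{tr}(\varrho D)\le C\omega$. The entropy of $\varrho$ is at most $\log n$, so
$$\operatorname{tr}(\varrho\bar M)\ge\psi(\bar M)-q^{-1}\log n\ge\|\bar M\|-\omega .$$
Since $\varrho$ is diagonal in the fixed basis, some basis vector $v$ satisfies
$$v^\top\widetilde Mv\ge\|\bar M\|-C\omega.\tag{4.9}$$

Put $v_j=H_j\cdots H_kv$. By Lemma 4.4 and (4.9), throughout the window
$$v_j^\top M_jv_j\ge\|\bar M\|-C\omega,\qquad\|M_j\|\le\|\bar M\|+C\omega,\qquad\sum_j\|v_{j+1}-v_j\|^2\le C\alpha\Gamma\omega .$$
Expanding a square and using Cauchy–Schwarz with $w\alpha\Gamma\le2L$, we obtain
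$$\big\|M_jv_j-\|\bar M\|v_j\big\|\le C\sqrt\omega,\qquad\sum_j\|v_{j+1}-v_j\|\le C\sqrt{L\omega}.\tag{4.10}$$

Call this basis vector $x$ when $M=A$ and $u$ when $M=B$. Inequality (4.9) implies $v^\top\bar Mv>0$. Hence $\bar Zx=0$, $\bar Zu=\sigma u$ with $\sigma\ge s_k/2$, and $\|v_k-v\|\le2\ell$.

**Step 2: Compare two orbits.** Suppose that $\Omega$ and $\Omega'=\Omega+\tau(xu^\top-ux^\top)$ lie in the ball, with $\tau>0$. Suppose that both give points of $\mathcal S_k$ satisfying (4.9) with the same pair $(x,u)$. Let $\xi_j=Z_j'-Z_j$ and $h_j=x_j^\top\xi_ju_j'$. Here $x_j$ is transported along the first orbit and $u_j'$ along the second.

In the Frobenius norm, $\xi_k=\tau\sigma(xu^\top+ux^\top)+O(\tau\ell\|\bar Z\|)$. Therefore
$$h_k\ge\tfrac12\|\xi_k\|_F\ge\tfrac14\tau s_k .$$
By Lemma 4.3,
$$\xi_{j+1}=\xi_j+\alpha(N_j-N_j')+O(\alpha\|\xi_j\|_F).$$

Let $\lambda=\Gamma\|\bar A\|\|\bar B\|\ge c\Gamma$. By Lemma 4.4(2), the maximum in (2.2) is at most $\lambda+C\Gamma/J=\lambda+CL$. Using also (4.4), we get $\|\xi_{j+1}\|_F\le(1+\alpha\lambda+C\alpha L)\|\xi_j\|_F$. Thus on the window
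$$\|\xi_j\|_F\le2(1+\alpha\lambda)^{j-k}\|\xi_k\|_F.\tag{4.11}$$

Since $u_j'$ lies in the range of $Z_j'$, we have the exact identity
$$x_j^\top(N_j-N_j')u_j'=x_j^\top N_j\xi_jZ_j'^\dagger u_j'=\Gamma\,(A_jx_j)^\top\xi_j\,(B_j'u_j').$$
By (4.10), it follows that $h_{j+1}\ge(1+\alpha\lambda)h_j-\beta_j\|\xi_j\|_F$, where
$$\beta_j=C\big(\alpha\Gamma\sqrt\omega+\alpha+\|x_{j+1}-x_j\|+\|u_{j+1}'-u_j'\|\big),\qquad\sum_j\beta_j\le CL\sqrt\omega\le\tfrac18 .$$
Combining this with (4.11) gives
$$h_{k+w}\ge\tfrac14(1+\alpha\lambda)^w\|\xi_k\|_F\ge\tfrac18e^{cL}\tau s_k .$$
Both endpoints lie in $\mathcal R_{k+w}$, so $h_{k+w}\le2\mu s_k$. Hence $\tau\le16\mu e^{-cL}$.

**Step 3: Integrate.** There are at most $n^2$ pairs $(x,u)$. By Step 2, the set of $\Omega$ belonging to one pair meets each line parallel to $xu^\top-ux^\top$ in a set of diameter at most $C\mu e^{-cL}$. The ball has dimension less than $n^2$, so by Fubini this set has relative volume at most $Cn\mu e^{-cL}/\ell$. The sum over all pairs is at most $e^{-cL/2}$ when $C_0$ is large. ∎

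### 4.4 The law of the iterate stays smooth

**Lemma 4.7.** $\ \operatorname{Prob}(\mathcal F_k)\le2\sup_{\bar Z\in\mathcal M_r}\operatorname{Prob}(e^\Omega\bar Ze^{-\Omega}\in\mathcal S_k)$.

*Proof.* By Lemma A.4, the density of $Z_0$ is
$$p_0(YY^\top)\propto\det(Y^\top Y)^{-(n-r+1)/2}\int_{O(r)}\exp\big(-\|YO-\bar Y\|_F^2/2\eta^2\big)\,dO .$$
On $\mathcal U_0$ we have $\sigma_r(Y)\ge\frac12$ and $\|Y\|^2\le e^T+2\mu$. So the gradient of $\log p_0$ is at most $L^Ce^{CT}$ there.

Let $\mathcal O$ be the open set of starts with $Z_j\in\mathcal U_j$ for all $j\le k$. By (4.5), $\Phi^k$ is a diffeomorphism from $\mathcal O$ onto an open set. It carries $p_0|_{\mathcal O}$ to the density
$$p_k(Z_k)=p_0(Z_0)\prod_{j<k}\operatorname{Jac}\Phi(Z_j)^{-1}.$$
Extend $p_k$ by zero, so that $\int p_k\le1$.

Take a start in $\mathcal F_k$ and fix $\Omega$. The curve $e^{t\Omega}Z_ke^{-t\Omega}$, $0\le t\le1$, has speed at most $2\ell(e^T+\mu)$. Lift it through $\Phi^k$. By (4.5), the lift at each level $j\le k$ has speed at most $L^Ce^{CT}\ell$. It begins in $\mathcal R_j$, so it stays in a compact subset of $\mathcal U_j$. The lift therefore exists up to $t=1$.

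By Lemma 4.3 and $\alpha k\le T$, the function $\log p_k$ changes along the curve by at most $L^Ce^{CT}\ell\le\log2$. So $p_k(Z_k)\le2p_k(e^\Omega Z_ke^{-\Omega})$. Integrate over these points $Z_k$, average over $\Omega$, and use the invariance of the volume:
$$\operatorname{Prob}(\mathcal F_k)\le2\,\mathbb E\int_{\mathcal S_k}p_k(e^\Omega Ze^{-\Omega})\,dZ=2\int p_k(\bar Z)\operatorname{Prob}(e^{-\Omega}\bar Ze^{\Omega}\in\mathcal S_k)\,d\bar Z .$$
Since $\Omega$ and $-\Omega$ have the same law, the lemma follows. ∎

### 4.5 Proofs of the theorem and the corollary

*Proof of Theorem 4.1.* There are at most $TJ+1$ multiples of $w$ in $[0,K]$. By Lemmas 4.6 and 4.7, the union of the corresponding events $\mathcal F_k$ has probability at most $2(TJ+1)e^{-cL}\le e^{-T}$. Outside this union, Lemma 4.5 applies. ∎

*Proof of Corollary 4.2.* Put $\delta=L^{-9}/\sqrt{2r}$. By polarization,
$$|\langle(\mathcal A^*\mathcal A-I)H,H'\rangle|\le\delta\|H\|_F\|H'\|_F$$
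for $H,H'$ of rank at most $2r$. Taking $H=Z-X$ and $H'$ of rank one gives (F1). Taking $H=Z'-Z$ and $H'\in T_{Z'}$ gives (F2). Splitting an arbitrary symmetric matrix into rank-one terms gives $\|\mathcal A^*\mathcal A\|\le2n$, and hence (F3).

Now let $y=\mathcal AX$, $\sigma=\sigma_r(X)>0$ and $d=\|Z-X\|_F\le c\sigma$, with $c$ small. Since $N=Q(X-Z)X^\dagger(X-Z)Q$, we have $\|N\|_F\le d^2/\sigma$. Formula (4.6), taken on the circle $|z|=\sigma/8$, gives $\|F\|_F\le\delta d+C\alpha d^2/\sigma$. Hence
$$\|\Phi(Z)-X\|_F\le(1-\alpha/2)\,d .$$
By (4.2) and the lower bound on $T$, the iterate with index $\lfloor T/\alpha\rfloor$ satisfies $d\le c\sigma$. The claim follows by induction. ∎

## 5 Discussion

Theorem 3.1 settles the conjecture of [1] on the real SPSD manifold for constant step sizes in $(0,1)$. It needs no restriction on the rank of the spurious point or on the multiplicities of $X$. Theorem 4.1 shows that fast escape does not depend on random measurements or on a rotation invariant start. Its lower bound on $\sigma_r(Z_k)$ is a quantitative form of the implicit regularization observed in [1, 3].

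The results have three limits.

- Both proofs use $N\succeq0$. For rectangular matrices the singular curvature has both signs, and we do not prove the conjecture there.
- The almost sure statement concerns only the least squares loss. For other losses we bound the failure probability by $e^{-T}$.
- The powers of $L$ in Theorem 4.1 are large and have not been optimized. The theorem describes the scaling in $n$, $r$ and the condition number, and it does not prescribe practical step sizes.

## Appendix A. Auxiliary lemmas

**Lemma A.1 (Daleckii–Krein formula, [17]).** *Let $W\in\mathbb S_n$ have $r$ positive eigenvalues $\lambda_i$ and $n-r$ eigenvalues $-\nu_j\le0$. Truncation to the top $r$ eigenvalues is analytic near $W$. In an eigenbasis of $W$, its derivative preserves the top diagonal block, annihilates the bottom diagonal block, and multiplies the mixed entry $(i,j)$ by $\lambda_i/(\lambda_i+\nu_j)$.*

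**Lemma A.2 (Uniform finiteness [18] and the area formula [19]).** *Let $\Phi:\mathcal M_r\to\mathcal M_r$ be $C^1$ and semialgebraic. There is $m\ge1$ such that every fiber of $\Phi$ has at most $m$ isolated points. Consequently, $\int_{\mathcal B}\operatorname{Jac}\Phi\le m\operatorname{vol}\Phi(\mathcal B)$ for every Borel set $\mathcal B$.*

**Lemma A.3 (Golden–Thompson inequality, [17]).** *For $M,M'\in\mathbb S_n$, $\ \operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$.*

**Lemma A.4 (Volume on $\mathcal M_r$, [20]).** *Write $Z=USU^\top$ with $U^\top U=I_r$ and $S\succ0$. The volume is proportional to $(\det S)^{n-r}\,dS\,dU$, where $dU$ is the invariant measure for the range of $U$. In particular, bounded sets have finite volume. The map $Y\mapsto YY^\top$ carries Lebesgue measure on $\mathbb R^{n\times r}$ to a constant multiple of $(\det S)^{-(n-r+1)/2}$ times the volume.*
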